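# Synchronization of Pulse-Coupled Oscillators from a Half Circle: a Generic Monotone Coupling Needs Only a Persistent Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical pulse-coupled oscillators of delay-advance type, started in an open half circle, synchronize over every fixed rooted graph. If the links switch, the arcs used infinitely often must form a rooted graph. For the usual couplings this is not enough, and known criteria add reciprocity or restrict the silent intervals. We show that a generic monotone coupling needs no additional condition. Fix any sequence of directed graphs, one per round of firing, whose persistent arcs form a rooted graph. Then a dense $G_\delta$ set of monotone delay-advance curves synchronizes all half-circle initial conditions. Such a curve is obtained almost surely by an explicit, arbitrarily small random perturbation of any monotone curve. The perturbation uses only a lower bound $f(k)\to\infty$, however slow, on the number of rooted intervals among the first $k$ rounds. One monotone delay-advance curve serves all sequences obeying this bound simultaneously if and only if $\limsup f(k)/\sqrt k=\infty$. We also prove a counterpart of the first result for continuous-time consensus. No convergence rate is claimed.

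## I. Introduction

Clocks that exchange nothing but identical pulses can agree on time. This mechanism was first studied in models of fireflies and pacemaker cells [2] and later adopted in wireless networks [3]. A pulse-coupled oscillator (PCO) stores only its phase, and it reacts to each pulse by applying one fixed map, the phase transition curve. It does not know who sent the pulse or how large the network is. It is natural to ask how little communication suffices for such simple units.

For delay-advance curves and initial phases in an open half circle, synchronization over strongly connected graphs was established in [4], [5]. Proskurnikov and Cao [1] settled the case of a fixed graph: it must have a root, and then every delay-advance curve without overshoot succeeds. They also indicated an extension to repeatedly rooted switching graphs. The algorithms in [6], [7] admit changing links and arbitrary initial phases, but rely on an ongoing randomization of pulses or links.

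For switching graphs there is an evident necessary condition: the *persistent* arcs, those used infinitely often, must form a rooted graph. Classical examples from consensus theory show that it is not sufficient for linear averaging [8], [9]. The sufficient conditions known to us therefore require more:

- connectivity over windows of bounded length [9], [10];
- balance between the influences [11], [12];
- windows that grow at most logarithmically [13], or interactions that decay slowly enough [14].

The algorithms of [15], [16] for rooted switching graphs use additional memory and richer messages. The memoryless rule "copy the larger value" works when the persistent graph is strongly connected, but fails for one master with one follower.

In this paper we show that the gap between the necessary and the sufficient conditions is caused by the choice of coupling. We consider identical oscillators started in a half circle, with links that may change between rounds of firing, and with monotone curves (slopes between 0 and 1). The results are as follows.

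1. For each sequence of graphs fixed in advance, the necessary condition is *sufficient* for a generic curve, in the sense of Baire category (Theorem 1).
2. The designer need not know the graphs or the number of oscillators. Given any divergent lower bound $f$ on the number of rooted intervals, an explicit random curve succeeds almost surely on each sequence obeying it (Theorem 2). The curve is drawn once, and the oscillators are then deterministic and memoryless.
3. If the graphs may be chosen with knowledge of the curve, there is a sharp threshold. A successful monotone delay-advance curve exists exactly when $\limsup f(k)/\sqrt k=\infty$ (Theorem 3).
4. In the continuous-time consensus protocol with any given weights whose persistent graph is rooted, an arbitrarily small change of the coupling function yields consensus (Theorem 4).

The key step compares two copies of the network, biased slightly toward delay and toward advance. Their diameters eventually add up to little more than the initial diameter. Thus one of the two biases nearly halves the diameter, and a coin can be used to choose between them.

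Some of the tools are standard. The diameter serves as a Lyapunov function in [1], [9], propagation through rooted graphs is used in [15], and the link between order preservation and nonexpansiveness is due to [17]. Generic convergence of infinite products of mappings is studied in [18]. There the whole sequence of mappings is perturbed, whereas we keep every link and vary one scalar function.

Section II fixes the notation and Section III describes the model. Section IV contains the results on PCO networks, Section V treats diffusive coupling, and Section VI discusses limitations and open problems.

## II. Preliminaries and notation

Inequalities between vectors are entrywise, and a scalar added to a vector is added to each entry. The supremum norm of a vector or function is $\|\cdot\|$. The *diameter* of $x\in\mathbb R^N$ is $d(x)=\max_i x_i-\min_i x_i$.

Graphs are directed, without loops, on the node set $V=\{1,\dots,N\}$, $N\ge2$. The arc $(j,i)$ means that $i$ hears $j$. A graph is *rooted* if some node, called a root, has walks to all others.

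A *schedule* is a sequence of graphs $G_k=(V,E_k)$ indexed by *rounds* $k\ge1$. Its *persistent graph* consists of the arcs belonging to infinitely many $E_k$. An interval of rounds is *rooted* if the union of its graphs is rooted. Let $n(k)$ be the largest number of disjoint rooted intervals within $\{1,\dots,k\}$.

Every persistent arc recurs, and from some round on no other arc occurs. Hence the persistent graph is rooted if and only if $n(k)\to\infty$. Given $f:\mathbb N\to[0,\infty)$, a schedule *obeys* $f$ if $n(k)\ge f(k)$ for all sufficiently large $k$.

For an interval $\{s+1,\dots,s'\}$ and a node $r$, put
$$A_s=\{r\},\qquad A_k=A_{k-1}\cup\{i:(j,i)\in E_k\text{ for some }j\in A_{k-1}\}.\tag{1}$$
If $A_{s'}=V$, we call the interval a *block* with *source* $r$.

**Proposition 1.** An interval containing $N^2$ disjoint rooted intervals is a block.

*Proof.* Some node $r$ is a root for at least $N$ of these intervals. During each of them the set (1) grows, unless it already equals $V$. ∎

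## III. The problem setup

### A. Mathematical model

We use the oscillators of [1]. Each phase $\theta_i\in[0,2\pi]$ grows at the common rate $\omega=2\pi/T$. On reaching $2\pi$, the oscillator fires and its phase is reset to $0$. An oscillator that hears a pulse jumps instantaneously from $\theta_i$ to $\Psi(\theta_i)$, where $\Psi(0)=0$ and $\Psi(2\pi)=2\pi$. Simultaneous pulses act by composition. During round $k$, the time interval $((k-1)T,kT)$, pulses travel along the arcs of $G_k$.

We center the curve at the firing phase by writing
$$\psi(y)=\Psi(y)\quad(0\le y<\pi),\qquad \psi(y)=\Psi(2\pi+y)-2\pi\quad(-\pi<y\le0).$$
The value $\Psi(\pi)$ will never be used.

### B. Assumptions

Let $\mathcal M$ be the set of *monotone curves*, that is, functions $\psi:[-\pi,\pi]\to\mathbb R$ such that
$$\psi(0)=0,\qquad 0\le\psi(y')-\psi(y)\le y'-y\quad\text{for }y\le y'.\tag{2}$$
Such a curve preserves the order of phases and corrects a larger offset at least as much as a smaller one. With the norm $\|\cdot\|$, the set $\mathcal M$ is a compact metric space. We call $\psi\in\mathcal M$ *delay-advance* if $0<\psi(y)/y<1$ for $y\ne0$. These curves satisfy Assumption 1 of [1]. An example is the standard curve $\psi(y)=(1-c)y$ with gain $c\in(0,1)$.

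**Assumption 1.** All oscillators use the same delay-advance curve $\psi\in\mathcal M$.

**Assumption 2.** At the initial time $sT$, where $s\ge0$ is an integer, the phases lie in a closed subinterval of $(0,2\pi)$ of length less than $\pi$.

Phases contained in an open half circle rotate into this position within one period, whichever pulses are delivered. Assumption 2 is therefore the half-circle condition of [1], together with the convention that rounds begin between volleys of pulses.

Extend each $\psi\in\mathcal M$ to $\mathbb R$ by the constants $\psi(\pm\pi)$ and put
$$\mu(u,v)=v+\psi(u-v).$$
By (2), $\mu(u,v)$ lies between $u$ and $v$, is nondecreasing in both arguments, and satisfies $\mu(u+c,v+c)=\mu(u,v)+c$.

**Definition 1.** For a graph $G$ and $\psi\in\mathcal M$, the *round map* $F_{G,\psi}:\mathbb R^N\to\mathbb R^N$ performs the following step $N$ times. Among the nodes that have not yet fired, the node $j$ with the largest current value fires, with ties broken by index. Every node $i$ that hears $j$, whether or not it has fired, replaces $x_i$ by $\mu(x_i,x_j)$.

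The next proposition is proved in the Appendix.

**Proposition 2.** Under Assumptions 1 and 2, each oscillator fires exactly once per round, and the vectors $x(k)=(\theta_i(kT))_{i=1}^N$ satisfy
$$x(k)=F_{G_k,\psi}(x(k-1)),\qquad k>s.\tag{3}$$
If $d(x(k))\to0$, then $e^{\mathbf i(\theta_i(t)-\theta_j(t))}\to1$ as $t\to\infty$ for all $i,j$.

Recursion (3) makes sense for every $\psi\in\mathcal M$. Along it, the maximum never increases and the minimum never decreases.

**Definition 2.** A curve *synchronizes* a schedule if $d(x(k))\to0$ in (3) for every initial round $s\ge0$ and every $x(s)$ with $d(x(s))\le\pi$.

## IV. Main results

### A. Basic properties of the solutions

The firing order depends on the state and on the curve, so two solutions may process the same pulses in different orders. They can nevertheless be compared. For monotone curves, the following lemma sharpens the continuous dependence established in [1].

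**Lemma 1.** Let $\psi,\psi'\in\mathcal M$. If $\psi\le\psi'+e$ and $x\le x'+c$ with $c,e\ge0$, then for every graph $G$
$$F_{G,\psi}(x)\le F_{G,\psi'}(x')+c+N^2e.$$

*Proof.* Let $z_j$ be the value of node $j$ when it fires, which we call its *level*. Primes refer to the second run. Levels are nonincreasing in the firing order, since after $j$ fires all unfired nodes still have values at most $z_j$. Thus node $i$ receives the levels of its in-neighbors in sorted order $w_1\ge\dots\ge w_p$ and takes the successive values
$$X_0=x_i,\qquad X_q=\mu(X_{q-1},w_q).$$
These values are nondecreasing until $i$ fires. Afterwards they do not exceed $z_i$, since all later levels are at most $z_i$. Hence $z_i=\max_qX_q$, and likewise $z_i'=\max_qX_q'$.

Suppose that the first $q$ nodes $j$ heard by $i$ in the first run satisfy $z_j\le z_j'+b$, where $b\ge c$. For each $l\le q$, at least $l$ in-neighbors of $i$ then have $z'_j\ge w_l-b$. Thus $w_l\le w'_l+b$. Induction on $l$, using the properties of $\mu$ and the inequality $\mu\le\mu'+e$, gives
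$$X_q\le X'_q+b+qe.\tag{4}$$

We claim that the $\nu$th node $i$ to fire in the first run satisfies $z_i\le z_i'+c+(\nu-1)Ne$. For $\nu=1$ we have $z_i=x_i\le x_i'+c\le z_i'+c$. For $\nu>1$, let $q$ be the number of pulses that $i$ hears before firing. By induction, (4) applies with $b=c+(\nu-2)Ne$. The claim follows because $z_i=X_q$, $X_q'\le z_i'$ and $q\le N$.

Finally, apply (4) to each node with $q=p$ and $b=c+(N-1)Ne$. ∎

Lemma 1 has two consequences for solutions under the same schedule. First, $\psi\le\psi'$ and $x(s)\le x'(s)$ imply $x(k)\le x'(k)$ for all $k\ge s$. Second, for any two curves and initial conditions,
$$\|x(k)-x'(k)\|\le\|x(s)-x'(s)\|+N^2(k-s)\|\psi-\psi'\|.\tag{5}$$

### B. Synchronization criterion

**Theorem 1.** For any schedule, the following statements are equivalent:

1. the persistent graph is rooted;
2. some delay-advance curve in $\mathcal M$ synchronizes the schedule;
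3. the delay-advance curves that synchronize the schedule form a dense $G_\delta$ subset of $\mathcal M$.

The curves in common use do not have this property. The next example adapts the classical constructions of [8], [9]. For a delay-advance curve, define
$$p_0=q_0=1,\qquad p_{l+1}=-\psi(-p_l),\qquad q_{l+1}=\psi(q_l).\tag{6}$$
These are the lag and the lead that remain from a unit offset after $l$ pulses of an unperturbed sender. Both sequences decrease to zero.

**Example 1.** Let $N=3$ and use one arc per round. The $j$th window consists of the arc $(2,3)$ once, the arc $(1,3)$ for $L_j$ rounds, and the arc $(3,1)$ once. Node 2 is a root of the persistent graph. Start at the beginning of a window from $x=(1,0,0)$. Then $0=x_2\le x_3\le x_1$ forever, and in window $j$ the value $x_1$ drops by at most $p_{L_j}$. If $\sum_jp_{L_j}<\infty$, a solution started late enough does not synchronize.

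Suppose that $y+\psi(-y)\ge cy^\gamma$ on $[0,1]$ for some $c,\gamma>0$. Then $Lc\,p_L^\gamma\le1$, so the single choice $L_j=2^j$ defeats all such curves. These include the linear and sinusoidal responses considered in [1].

We now construct curves that succeed. For $a>0$ define the *biased* curves
$$(S_{-a}\psi)(y)=\max\{\min(y,0),\ \psi(y)-a\},\qquad (S_{a}\psi)(y)=\min\{\max(y,0),\ \psi(y)+a\}.$$
The outcome of each jump is shifted by $\mp a$ and then clipped, so that it stays between the old phase and the phase of the sender. Both curves belong to $\mathcal M$, and
$$\psi-a\le S_{-a}\psi\le\psi\le S_a\psi\le\psi+a.$$

Given a base curve $\psi_0\in\mathcal M$, amplitudes with $0<a_{m+1}\le a_m/3$, and signs $\sigma_m=\pm1$, put
$$\psi_m=S_{\sigma_ma_m}\psi_{m-1},\qquad\psi_\infty=\lim_{m\to\infty}\psi_m.\tag{7}$$
Then $\psi_\infty\in\mathcal M$ and
$$\|\psi_\infty-\psi_m\|\le2a_{m+1},\qquad m\ge0.\tag{8}$$

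If both signs occur infinitely often, $\psi_\infty$ is delay-advance. Indeed, fix $y\in(0,\pi]$ and choose $m$ with $\sigma_m=-1$ and $a_m\le y$. Then $\psi_m(y)\le y-a_m$ and $\psi_m(-y)\le-a_m$. Since $2a_{m+1}<a_m$, (8) gives $\psi_\infty(y)<y$ and $\psi_\infty(-y)<0$. An index with $\sigma_m=1$ gives the other two inequalities.

Now let $f(k)\to\infty$ and $\varepsilon>0$. Starting from $k_0=0$ and $a_1=\varepsilon/2$, choose integers $k_m>k_{m-1}$ and amplitudes so that
$$f(k_m)\ge k_{m-1}+m^2\lceil7/a_m\rceil,\qquad a_{m+1}=\frac{a_m}{3k_m}.\tag{9}$$

**Theorem 2.** Let $\psi_0\in\mathcal M$, let the amplitudes be given by (9), and let the signs be independent fair coins. Then $\|\psi_\infty-\psi_0\|\le\varepsilon$, and $\psi_\infty$ is almost surely delay-advance. For each fixed schedule that obeys $f$, on any number of nodes, $\psi_\infty$ synchronizes the schedule with probability one.

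The exceptional set of signs may depend on the schedule, but it does not depend on the initial condition. The proof rests on two lemmas. The first shows that a biased curve makes the same progress in a block regardless of the block's length.

**Lemma 2.** Let a block with source $r$ begin in a state $x$ with $d(x)\le\pi$, and let $\psi\in\mathcal M$, $a>0$.

1. Under $S_{-a}\psi$, if $x_r\le\max_ix_i-a$, the maximum drops by at least $a$ during the block.
2. Under $S_a\psi$, if $x_r\ge\min_ix_i+a$, the minimum rises by at least $a$ during the block.

*Proof.* Put $M=\max_ix_i$. The update associated with $S_{-a}\psi$ is
$$\mu^-(u,v)=\max\{\min(u,v),\ \mu(u,v)-a\}.$$
If $u,v\le M$ and at least one of them is at most $M-a$, then $\mu^-(u,v)\le M-a$. So a node whose value is at most $M-a$ keeps this property and passes it to every node that hears it. By induction, all nodes of the set $A_k$ in (1) have the property after round $k$. The second statement is symmetric. ∎

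Neither bias forces progress by itself, since the sources may always be near the wrong extreme. The next lemma shows that one schedule cannot obstruct both.

**Lemma 3.** Let $x^-$ and $x^+$ be the solutions under $S_{-a}\psi$ and $S_a\psi$, with the same schedule and the same initial state $\xi$, where $d(\xi)\le\pi$. After $\lceil7/a\rceil$ disjoint blocks,
$$d(x^-)+d(x^+)\le d(\xi)+2a.\tag{10}$$

*Proof.* Fix a source for each block. The maximum of $x^-$ can drop by $a$ at most $\pi/a$ times, and the minimum of $x^+$ can rise by $a$ at most $\pi/a$ times. Since $7>2\pi$, Lemma 2 provides a block whose source $r$ satisfies, at the beginning of the block,
$$x_r^->\max_ix_i^--a,\qquad x_r^+<\min_ix_i^++a.$$
Lemma 1 gives $x_r^-\le x_r^+$. Hence $\max_ix_i^-<\min_ix_i^++2a$, and at that moment
$$d(x^-)+d(x^+)\le\Big(\max_ix_i^--\min_i\xi_i\Big)+\Big(\max_i\xi_i-\min_ix_i^+\Big)\le d(\xi)+2a.$$
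Neither diameter increases afterwards. ∎

*Proof of Theorem 2.* The first two assertions follow from (8) and the paragraph after it.

Fix a schedule obeying $f$, an initial round $s$, and a state $x(s)$ with $d(x(s))\le\pi$. For $k_m\ge s$, let $D_m$ be the diameter after round $k_m$ of the solution that starts from $x(s)$ and uses the truncated curve $\psi_m$ throughout. It depends only on $\sigma_1,\dots,\sigma_m$.

Take $m$ so large that $m\ge N$, $k_{m-1}\ge s$ and $n(k_m)\ge f(k_m)$. At most $k_{m-1}$ disjoint intervals meet the first $k_{m-1}$ rounds. By (9) and Proposition 1, rounds $k_{m-1}+1,\dots,k_m$ therefore contain $\lceil7/a_m\rceil$ disjoint blocks.

Condition on $\sigma_1,\dots,\sigma_{m-1}$, and let $\xi$ be the state after round $k_{m-1}$ under $\psi_{m-1}$. Thus $d(\xi)=D_{m-1}$. Let $\xi^\pm$ be the states reached from $\xi$ after round $k_m$ under $S_{\pm a_m}\psi_{m-1}$. Lemma 3 gives
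$$d(\xi^-)+d(\xi^+)\le D_{m-1}+2a_m.$$

By (5), the solution that uses $\psi_m$ throughout differs from $\xi$ after round $k_{m-1}$ by at most $N^2k_{m-1}a_m\le N^2a_{m-1}$. From then on it uses the same curve as the solution leading to $\xi^{\sigma_m}$, so the difference does not grow. Hence $D_m\le d(\xi^{\sigma_m})+2N^2a_{m-1}$. Averaging over the signs yields
$$\mathbb E D_m\le\tfrac12\,\mathbb E D_{m-1}+a_m+2N^2a_{m-1}.\tag{11}$$
Since $a_m\to0$, it follows that $\mathbb ED_m\to0$.

For the solution $x(k)$ under $\psi_\infty$, estimates (5) and (8) give
$$d(x(k_m))\le D_m+4N^2k_ma_{m+1}\le D_m+2N^2a_m.$$
The nonincreasing sequence $d(x(k))$ thus has a limit with zero expectation, and so tends to zero almost surely.

With probability one this holds simultaneously for all $s$ and all rational states of diameter at most $\pi$. These states are dense among the admissible ones. By (5), two solutions with the same curve never move apart, so the convergence extends to every admissible state. ∎

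*Proof of Theorem 1.* Clearly 3) implies 2).

Suppose that the persistent graph has no root. Then there are two disjoint nonempty sets of nodes that no persistent arc enters from outside [9, Theorem 5]. Start after the last occurrence of a non-persistent arc, with value $0$ on one set and $1$ elsewhere. The values on the two sets never change. Thus 2) implies 1).

Now assume 1). For integers $s\ge0$ and $l\ge1$, let $U_{s,l}$ be the set of $\psi\in\mathcal M$ for which
$$\max_{x(s)\in[0,\pi]^N}d(x(k))<1/l\quad\text{for some }k.$$
This set is open by (5). The functions $x(s)\mapsto d(x(k))$ are 2-Lipschitz and invariant under common shifts. Their pointwise convergence to zero is therefore equivalent to uniform convergence on $[0,\pi]^N$. Hence the synchronizing curves form the set $\bigcap_{s,l}U_{s,l}$.

By (2), a curve is delay-advance if and only if $0<\psi(y)/y<1$ at all points $y=\pm1/l$. These are countably many open conditions, so the set in 3) is a $G_\delta$. It is dense by Theorem 2, applied with $f=n$ and arbitrary $\psi_0$ and $\varepsilon$. ∎

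**Corollary 1.** For any countable family of schedules with rooted persistent graphs, one delay-advance curve in $\mathcal M$ synchronizes them all. For any random schedule whose persistent graph is almost surely rooted, one deterministic delay-advance curve in $\mathcal M$ synchronizes it almost surely.

*Proof.* The first claim follows from Theorem 1 and Baire's theorem. For the second, choose increasing integers $\kappa_l$ with $\mathbb P(n(\kappa_l)<l)\le2^{-l}$, and let $f(k)$ be the number of indices $l\ge1$ with $\kappa_l\le k$. By the Borel–Cantelli lemma, the schedule almost surely obeys $f$. Apply Theorem 2 and Fubini's theorem. The synchronization event is jointly measurable by its description through the sets $U_{s,l}$. ∎

In particular, one curve synchronizes all computable schedules with rooted persistent graphs. The second claim needs no stationarity, independence or moment condition on the links.

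**Remark 1.** The dependence on $f$ in Theorem 2 cannot be removed. Given any random delay-advance curve in $\mathcal M$, choose $L_j$ in Example 1 so that $\mathbb P(p_{L_j}>2^{-j})\le2^{-j}$. The curve then almost surely fails on that schedule.

**Remark 2.** The oscillators may have different base curves in $\mathcal M$, provided that all use the same signs and amplitudes. The proofs of Lemmas 1–3 and Theorem 2 are unchanged, with each update using the receiver's curve.

### C. One curve for all schedules

Lemma 3 uses the fact that both biased networks face the same schedule. If the schedule may be chosen after the curve, a quantitative connectivity condition becomes unavoidable.

**Theorem 3.** Let $f:\mathbb N\to[0,\infty)$. There is a delay-advance curve in $\mathcal M$ that synchronizes every schedule obeying $f$, on every number of nodes, if and only if
$$\limsup_{k\to\infty}\frac{f(k)}{\sqrt k}=\infty.\tag{12}$$
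If (12) fails, every such curve fails on some schedule with three nodes that obeys $f$.

*Proof of sufficiency.* Use (7) with any base curve and the alternating signs $\sigma_m=(-1)^m$. Put $k_0=0$, $a_1=1$ and $\rho_0=3$. Given $a_m$ and $\rho_{m-1}$, choose $k_m>k_{m-1}$ so that the numbers
$$J_m=\Big\lfloor\frac{f(k_m)}{2m^2}\Big\rfloor,\qquad\rho_m=\rho_{m-1}+\frac{4m^2k_m}{J_m},\qquad a_{m+1}=\frac{a_m}{\rho_m}$$
satisfy $J_m\ge m$ and $J_ma_{m+1}\ge4\pi$. This is possible because, by (12), we can make $J_m$ arbitrarily large while
$$\frac{\rho_m}{J_m}=\frac{\rho_{m-1}}{J_m}+\frac{4m^2k_m}{J_m^2}$$
is arbitrarily small.

Fix a schedule obeying $f$ and a solution under $\psi_\infty$ with initial round $s$. Take $m\ge\max(N,2s)$ with $n(k_m)\ge f(k_m)$. The first $k_m$ rounds contain $2J_m$ disjoint blocks. At least $J_m$ of them have length $L\le k_m/J_m$, and at least $J_m/2$ of these begin after round $s$. Call the latter blocks *short*.

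Suppose that $d(x(k_m))\ge2a_m$. At the beginning of each short block, its source is then at least $a_m$ below the maximum or at least $a_m$ above the minimum. Choose $l\in\{m,m+1\}$ with $\sigma_l=-1$ in the first case and $\sigma_l=1$ in the second. Under $\psi_l$, Lemma 2 would move the corresponding extreme inward by at least $a_l$. By (5) and (8), under $\psi_\infty$ it moves by at least
$$a_l-2N^2La_{l+1}\ge a_l/2\ge a_{m+1}/2,$$
since $a_l/a_{l+1}=\rho_l\ge\rho_m\ge4N^2L$.

The short blocks together reduce the diameter by at least $J_ma_{m+1}/4\ge\pi$, which contradicts $d(x(k_m))>0$. Hence $d(x(k_m))<2a_m$ for all large $m$, and the solution synchronizes.

*Proof of necessity.* Suppose that $f(k)\le K\sqrt k$ for large $k$, and fix a delay-advance curve in $\mathcal M$. Choose an integer $R$ with $\sqrt{2R}>K$. In the notation (6), choose $l_0\ge1$ with $R(p_{l_0}+q_{l_0})<1$.

Start from $x(0)=(1,0,0)$ and use one arc per round. For $l=l_0,l_0+1,\dots$, repeat the following window $R$ times:

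- if $p_l\le q_l$, use $(2,3)$ once, then $(1,3)$ for $l$ rounds, then $(3,1)$ once;
- if $p_l>q_l$, use $(1,3)$ once, then $(2,3)$ for $l$ rounds, then $(3,2)$ once.

Each window is rooted and lasts $l+2$ rounds. If round $k$ belongs to a window with index $l$, then $n(k)\ge R(l-l_0)$ and $k\le R(l+3)^2/2$. Thus $\liminf n(k)/\sqrt k\ge\sqrt{2R}$, and the schedule obeys $f$.

The order $x_2\le x_3\le x_1$ is preserved. In a window of the first kind, $x_2$ is constant, and before the last round $x_1-x_3\le p_l\le q_l$. Since $y-\psi(y)$ is nondecreasing, $x_1$ drops by at most $q_l-\psi(q_l)=q_l-q_{l+1}$. Symmetrically, in a window of the second kind $x_1$ is constant and $x_2$ rises by at most $p_l-p_{l+1}$. The total decrease of the diameter is therefore at most
$$R\sum_{l\ge l_0}\big[(p_l-p_{l+1})+(q_l-q_{l+1})\big]=R(p_{l_0}+q_{l_0})<1,$$
so the solution does not synchronize. ∎

**Remark 3.** Suppose that links switch within a volley or depend on the phases. Each solution still determines a schedule afterwards, consisting of the arcs that actually carried pulses. The curve of Theorem 3 synchronizes the solution whenever this schedule obeys $f$. Theorems 1 and 2 do not cover this situation.

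## V. Diffusively coupled networks

The method also applies to the protocol
$$\dot x_i(t)=\sum_{j\ne i}w_{ij}(t)\,h\big(x_j(t)-x_i(t)\big),\tag{13}$$
where the weights $w_{ij}\ge0$ are locally integrable on $[0,\infty)$ and $h:\mathbb R\to\mathbb R$ satisfies (2) on the whole line. The choice $h(y)=y$ gives the standard consensus algorithm. Here the arc $(j,i)$ is *persistent* if $\int_0^\infty w_{ij}\,dt=\infty$.

**Theorem 4.** Fix weights whose persistent graph is rooted, a function $h_0$ satisfying (2) on $\mathbb R$, and $\varepsilon>0$. There is a function $h$ satisfying (2), with $\|h-h_0\|\le\varepsilon$ and $yh(y)>0$ for $y\ne0$, such that every solution of (13) converges to consensus, from every initial time and every state in $\mathbb R^N$.

*Proof.* We establish counterparts of Lemmas 1–3 and then repeat the proof of Theorem 2.

*Comparison.* Put $W(t)=\int_0^t\sum_{i\ne j}w_{ij}$. Let $x,\tilde x$ solve (13) with couplings satisfying $h\le\tilde h+e$, where $e\ge0$. At an index $i$ maximizing $x_i-\tilde x_i$, we have $x_j-x_i\le\tilde x_j-\tilde x_i$ for all $j$. Hence, almost everywhere,
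$$\frac{d}{dt}\max_i(x_i-\tilde x_i)\le e\dot W.$$
This gives order preservation, and also (5) with $W(t)$ in place of $N^2(k-s)$. Comparison with constant solutions shows that the maximum is nonincreasing and the minimum is nondecreasing.

*Biased couplings.* Define $S_{\pm a}h$ on $\mathbb R$ by the same formulas as before. Let $r$ be a root of the persistent graph, let $x^-$ be a solution under $S_{-a}h$, and put $M(t)=\max_ix_i^-(t)$. Fix $t_*$ and set
$$v_i(t)=\min\{M(t_*)-x_i^-(t),\ a\}\in[0,a],\qquad t\ge t_*.$$
The function $S_{-a}h$ vanishes on $[0,a]$ and is at most $-\min(|y|,a)$ at every $y<0$. Consequently, almost everywhere on the set where $v_i<a$,
$$\dot v_i\ge\sum_{j\ne i}w_{ij}\max(v_j-v_i,0).$$
On the set where $v_i=a$, both sides vanish almost everywhere.

Each $v_i$ is thus nondecreasing and bounded. Along a persistent arc $(j,i)$ we must have $v_i(\infty)\ge v_j(\infty)$, since otherwise the right side would have infinite integral. If $x_r^-(t_*)\le M(t_*)-a$, all the limits therefore equal $a$, and $M(\infty)\le M(t_*)-a$. This is impossible for large $t_*$, because $M$ converges. Hence $x_r^-(t)>M(t)-a$ for all large $t$.

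Symmetrically, a solution under $S_ah$ satisfies $x_r^+(t)<\min_ix_i^+(t)+a$ for all large $t$. As in Lemma 3, two such solutions with a common initial time and a common initial state $\xi$ satisfy (10) for all large $t$.

*Construction.* Enumerate all pairs consisting of an integer initial time and a rational initial state. Put $t_0=0$ and $a_1=\varepsilon/2$, and define $h_m$ by (7) with independent fair signs.

Suppose that $a_m$ and $t_{m-1}$ have been chosen. Consider the finitely many possible functions $h_{m-1}$, and those of the first $m$ pairs whose initial time is at most $t_{m-1}$. Each combination produces a state $\xi$ at time $t_{m-1}$. Choose $t_m\ge t_{m-1}+1$ so that, for every combination, the solutions from $\xi$ under $S_{\pm a_m}h_{m-1}$ satisfy (10) at time $t_m$. Then put $a_{m+1}=a_m/(3+3W(t_m))$.

For each enumerated pair and all large $m$, the derivation of (11) now gives
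$$\mathbb ED_m\le\tfrac12\,\mathbb ED_{m-1}+a_m+2a_{m-1},$$
where $D_m$ is the diameter at time $t_m$ under $h_m$. Under $h_\infty$, the diameter at time $t_m$ is at most $D_m+2a_m$. Almost surely, therefore, the diameter tends to zero for all enumerated pairs. Nonexpansiveness extends this to all states, and every solution can be followed to an integer time. The nested intervals $[\min_ix_i,\max_ix_i]$ then shrink to a point. Take $h=h_\infty$ for such an outcome in which both signs occur infinitely often. ∎

## VI. Conclusions and future work

For identical oscillators started in a half circle, with a schedule of links fixed in advance, a rooted persistent graph is exactly the connectivity needed by a generic monotone delay-advance curve. A suitable curve can be drawn at random from any divergent lower bound on the connectivity. Against schedules that may depend on the curve, the threshold for monotone curves is $\sqrt k$ rooted intervals in $k$ rounds.

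The results are qualitative. The estimate (11) gains a factor of about two per stage, and the stages become very long. Genericity refers to the uniform topology. Example 1 shows that, on some schedules, a successful curve cannot have a correction bounded below by a power of the offset. Equal periods are also essential, since any mismatch accumulates during long silent intervals.

Two questions remain open. One is the best convergence rate that a random curve can achieve for a given $f$. The other is whether a non-monotone delay-advance curve can pass below the threshold (12).

## Appendix. Proof of Proposition 2

We may take $s=0$. Let $I\subset(0,2\pi)$ be the interval from Assumption 2. Let $\varphi_i(t)$ be the phase of oscillator $i$ with the resets omitted, and put $x_i=\varphi_i-\omega t$. These values are constant between events.

Suppose that all values lie in $I$ when oscillator $j$ fires. Then $\varphi_j\in2\pi\mathbb Z$, so $\theta_i\equiv x_i-x_j\pmod{2\pi}$, where $|x_i-x_j|<\pi$. If $i$ hears the pulse, its value becomes $x_j+\psi(x_i-x_j)=\mu(x_i,x_j)$, which again lies in $I$.

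Since $\psi$ is delay-advance, a nontrivial jump neither reaches nor crosses a multiple of $2\pi$. Each oscillator therefore fires exactly once at each multiple that it passes. Only finitely many events occur in bounded time, so the solution is constructed uniquely, event by event, and all values remain in $I$.

It follows that $\varphi_i(kT)\in2\pi k+I$. Hence oscillator $i$ fires exactly once in each round, and $\theta_i(kT)$ equals the value $x_i$ at that time. In round $k$, oscillator $j$ fires when $\omega t=2\pi k-x_j$, so the next one to fire has the largest value among those remaining. Oscillators that fire together have equal values and do not affect one another. Their pulses can thus be processed one at a time, as in Definition 1. This proves (3).

Finally, $\theta_i-\theta_j\equiv x_i-x_j\pmod{2\pi}$ at all times, and no event increases the diameter of the values. This proves the last assertion. ∎
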